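\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\xb{{\bf x}}
\def\ub{{\bf u}}
\def\Xb{{\bf X}}
\def\Tb{{\bf T}}
\def\E{{\rm E}}
\def\V{{\rm V}}
\def\lambdab{\boldsymbol{\lambda}}
\def\gammab{\boldsymbol{\gamma}}
\def\etab{\boldsymbol{\eta}}
\def\zetab{\boldsymbol{\zeta}}
\DeclareMathOperator{\osc}{osc}

\title{Calibration under Unknown Cluster-Specific Response Links:\\ Linearization and the Minimax Bias of Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibration for nonresponse yields estimators that are asymptotically equivalent to unbiased ones when the data are unclustered and the response model is logistic. We remove both restrictions. A sample of $n$ units falls into $G$ clusters. In each cluster, the response probability is an unknown nondecreasing function, proper to that cluster, of a common unknown linear combination of $d$ auxiliary variables. The population is fixed and no smoothness is supposed. There are three contributions: 1) we construct weights that do not use the variable of interest and whose bias for a total is at most $b_n=G+G^{1/d}(nd)^{1/2-1/(2d)}$ up to logarithmic factors, and we prove that this order is minimax for all $2\le d\le n$ and $G\le n$; 2) when $b_n$ is below $\sqrt n$ by a power of $\log n$, we show that calibrating these weights, at the sample or at the population level, gives doubly robust estimators that are asymptotically equivalent to unbiased ones; and 3) we show that their asymptotic nonresponse variance never exceeds that obtained with the true probabilities, with logistic calibration, or with maximum likelihood.
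\end{abstract}

\section{Introduction}

A Nonresponse Weighting Adjusted (NWA) estimator divides the design weight of each respondent by an estimated response probability. One set of weights serves all the variables of a survey, so the weights are built without these variables. Kim and Kim (2007) linearize the NWA estimator when the probabilities are fitted by maximum likelihood. Calibration (Deville and S\"arndal, 1992) is another way to fit them; see Kim and Riddles (2012) and Kott and Liao (2012).

Our starting point is Hasler (2024). For unclustered data, a logistic model and a fixed number of auxiliary variables, that paper shows that the NWA estimator of a mean differs by $O_p(n^{-1})$ from an unbiased linearized estimator, for calibration at the sample and at the population level. It also establishes double robustness. An expansion of the fitted parameter is among its assumptions. The logistic form matters, since calibration can be badly biased when the link is wrong (Haziza and Lesage, 2016).

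Earlier work relaxes the model in two separate ways. The first concerns the link. Da Silva and Opsomer (2009) smooth the response indicators over one variable. Weighting classes (Little, 1986) use only the ranks of a fitted score, and Wang and Zhou (2016) obtain $\sqrt n$-consistency with many classes when the score follows a correct parametric model. Closest to us, Liu and Qin (2022) and Xu and Otsu (2022) allow an unknown monotone link and an unknown index, building on Balabdaoui et al.\ (2019). They consider independent and identically distributed data, a single link and a fixed dimension, under smoothness conditions. The second way concerns clustering. Yuan and Little (2007), Skinner and D'Arrigo (2011) and Kim et al.\ (2016) allow cluster effects that are related to the variable of interest, within parametric models.

In this paper every cluster has its own unknown monotone link, and the index is unknown too. The main result determines, up to logarithmic factors, the smallest worst-case bias of weighting in this model as a function of the sample size $n$, the dimension $d$ and the number of clusters $G$. It is
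\begin{equation}\label{eq:b}
b_n=G+G^{1/d}(nd)^{1/2-1/(2d)}.
\end{equation}
The upper bound is a finite-sample bound, valid for any design and any values of the auxiliary variables. When $b_n$ is small enough compared with $\sqrt n$, we extend the two linearizations of Hasler (2024) to this model, and we prove that the calibration equations have a solution. The lower bound shows that this range cannot be enlarged by more than logarithmic factors in $b_n$. To our knowledge, neither bound was known, even for $G=1$.

Several tools are borrowed. We select an index with rank statistics, as do Cavanagh and Sherman (1998), through a minimum distance rule in the manner of Yatracos (1985), and with sample splitting (Schick, 1986). We form classes with the reweighting method of Chazelle and Welzl (1989). Bounds of this type that depend on the size of the halfspace are due to Har-Peled and Sharir (2011), Sharir and Zaban (2013) and, for discrepancy, Ezra (2016). We prove the version that we need by the arguments of Clarkson and Shor (1989) and Seidel (1995). The lower bound uses a Fourier representation by threshold functions, as in Barron (1993).

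Section~\ref{s:frame} sets out the model and Section~\ref{s:est} the estimators. Their linearization is in Section~\ref{s:as1} and their double robustness in Section~\ref{s:as2}. Section~\ref{s:low} gives the lower bound. Sections~\ref{s:var} and~\ref{s:varest} deal with the variance and its estimation, and Section~\ref{s:disc} with limitations. All proofs are in the Appendix.

\section{Framework}\label{s:frame}

A sample $S$ of size $n$ is drawn from a population $U$ of size $N$, with inclusion probabilities $\pi_i>0$ and $\pi_{ij}$. We wish to estimate $Y=\sum_{i\in U}y_i$. Put $z_i=y_i/\pi_i$, so that $\widehat Y_\pi=\sum_{i\in S}z_i$ is the Horvitz--Thompson (HT) estimator. Let $r_i$ be the response indicator of unit $i$ and $S_r$ the set of respondents.

Unit $i$ belongs to a cluster $g(i)$, for instance a region or an interviewer's workload, and has a vector $\ub_i\in\mathbb R^d$ of auxiliary variables. Both are known for all sampled units, and $G$ is the number of clusters present in $S$. The assumptions on the response mechanism are:
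\begin{enumerate}[(R1):]
\item Given $S$, the $r_i$ are independent Bernoulli variables with parameters $p_i$.
\item There is a constant $c>0$ such that $p_i\ge c$ for all $i\in U$.
\item There are a vector $\lambdab\in\mathbb R^d$ and nondecreasing functions $F_g$ such that
\[
p_i=F_{g(i)}(\ub_i^\top\lambdab),\qquad i\in U.
\]
\end{enumerate}
Both $\lambdab$ and the links $F_g$ are unknown, and the links may be discontinuous. The model of Hasler (2024) is the case of one cluster and a logistic link.

The links may also be random effects, drawn before sampling and related in any way to the $y_i$. We then condition on them. Unconditionally, the responses within a cluster are dependent and need not be missing at random given $\ub_i$.

Subscript $p$ refers to the design. Subscript $q$ refers to the responses and to the random split introduced below. We write $\ell=\log n$, and $\osc_H f=\max_{i\in H}f_i-\min_{i\in H}f_i$ for a set $H$ of units.

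\section{Estimation}\label{s:est}

Suppose that $n\ge8$ and $2\le d\le n$; a null variable can be added if $d=1$. Choose an integer $m\ge\ell^2$, by default $m=\lceil\ell^2\rceil$, and set
\[
L=\left\lceil \sqrt{nd}/G+8m\ell\right\rceil .
\]

\emph{Slabs.} Each vector of $\mathbb R^d$ orders the sample by its scalar product with $\ub_i$, ties being broken by label. Let $\mathcal O$ be the set of these orderings. For $\tau\in\mathcal O$, sort each cluster by $\tau$ and cut it into consecutive \emph{slabs} of $L$ units, the last of which may be shorter.

\emph{Choice of an ordering.} Put each sampled unit independently in fold $S_1$ with probability $q_1=1/\ell$, and otherwise in fold $S_2$; let $q_2=1-q_1$. Define $\varphi_k(j)=\min(j,k-j)^{1/2}$. If unit $i$ lies in a slab of $\tau$ of size $k$, and is the $j$th largest of that slab according to $\sigma\in\mathcal O$, give it the score
\[
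s_i(\sigma,\tau)=\varphi_k(j)-\varphi_k(j-1).
\]
For each fold $f$, with $f'$ the other fold, select
\begin{equation}\label{eq:select}
\widehat\tau_f\in\arg\min_{\tau\in\mathcal O}\ \max_{\sigma\in\mathcal O}\ \frac1{q_{f'}}\sum_{i\in S_{f'}}s_i(\sigma,\tau)\,r_i ,
\end{equation}
with a fixed rule for ties. The criterion is large when some other index still predicts response inside the slabs of $\tau$.

\emph{Classes.} For each slab $B$ of $\widehat\tau_f$, list the units of $B\cap S_f$ so that every hyperplane of $\mathbb R^d$ separates few neighbours in the list. Lemma~\ref{l:list} constructs such a list from the $\ub_i$ alone. Cut the list into consecutive \emph{classes} of $m$ to $2m-1$ units. A nonempty list with fewer than $m$ units forms one \emph{small} class. For a respondent $i$ in class $H$, let $\omega_i=|H|/|H\cap S_r|$. The weighting class estimator is
\[
\widehat Y^{cl}=\sum_{i\in S_r}\omega_i\,\frac{y_i}{\pi_i}.
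\]

\emph{Calibration.} Let $\xb_i\in\mathbb R^v$ be calibration variables, the first being constant. Their total is $\Xb$ and its HT estimator is $\widehat\Xb_\pi$. We use the logistic form with the classes as an offset,
\[
\widehat p_i(\etab)^{-1}=1+(\omega_i-1)\exp(-\xb_i^\top\etab),
\]
and solve
\begin{equation}\label{eq:cal}
\sum_{i\in S_r}\frac{\xb_i}{\pi_i\,\widehat p_i(\etab)}=\Xb^*.
\end{equation}
Here $\Xb^*=\widehat\Xb_\pi$ at the sample level and $\Xb^*=\Xb$ at the population level. With $\widehat\etab$ the solution, the estimator is $\sum_{i\in S_r}y_i/\{\pi_i\widehat p_i(\widehat\etab)\}$. We denote it by $\widehat Y^{cal,S}$ or $\widehat Y^{cal,U}$. Setting all $\omega_i=2$ would give the estimators of Hasler (2024).

\section{Asymptotics I}\label{s:as1}

\subsection{Theoretical Framework}

Result~\ref{r:class} is a finite-sample statement. For the calibrated estimators we let $N\to\infty$ along a sequence of populations, with the following conditions. The numbers $d$ and $G$ may grow.
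\begin{enumerate}[(D1):]
\item $\pi_i\ge c$ for all $i\in U$.
\item $\kappa_N=1+\max_{i\in U}\sum_{j\in U}|\pi_{ij}-\pi_i\pi_j|=o(N)$, where $\pi_{ii}=\pi_i$.
\end{enumerate}
\begin{enumerate}[(P1):]
\item The number $v$ is fixed, and $\|\xb_i\|$ and $|y_i|$ are uniformly bounded.
\item The smallest eigenvalue of $\Tb=\sum_{i\in U}(1-p_i)\xb_i\xb_i^\top$ is at least $cN$.
\item Each component of $(\xb_i^\top,\pi_i)$ that is not constant is a component of $\ub_i$.
\item $m^2\ell^5b_n=o_p(\sqrt n)$, with $b_n$ as in \eqref{eq:b}.
\end{enumerate}
The design conditions of Hasler (2024) give $\kappa_N=O(1)$. Condition (D2) also admits cluster sampling. Condition (P3) only tells us which variables to use when forming the classes. For the default $m$, (P4) reads $\ell^9b_n=o_p(\sqrt n)$.

\subsection{Weighting Classes}

Let $\bar z_i$ be the mean of $z$ over the class of unit $i$, nonrespondents included, and define
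\[
\widehat Y_l=\sum_{i\in S}\left\{\bar z_i+\frac{r_i}{p_i}(z_i-\bar z_i)\right\}.
\]

\begin{result}\label{r:class}
Assume (R1)--(R3). Fix any sample with $n\ge8$ and $2\le d\le n$, and let $K=\max_{i\in S}|z_i|$. Then $\E_q(\widehat Y_l\mid S)=\widehat Y_\pi$, and
\begin{align*}
\left|\E_q(\widehat Y^{cl}\mid S)-\widehat Y_\pi\right|&\le CK\,m^2\ell^5b_n,\\
\E_q\left(|\widehat Y^{cl}-\widehat Y_l|\;\middle|\;S\right)&\le CK\left(\sqrt{n/m}+m^2\ell^5b_n\right),
\end{align*}
where $C$ depends only on $c$.
\end{result}

\begin{remark}
Nothing is assumed about the design, the $\ub_i$, the cluster sizes, or the relation between $y_i$ and $\ub_i$. The default $m$ gives a bias of at most $CK\ell^9b_n$. If $\ell^{10}b_n\le\sqrt n$, the choice $m=\lceil\{\sqrt n/(\ell^5b_n)\}^{2/5}\rceil$ gives a remainder of at most $CK\sqrt n\,\ell\,(b_n/\sqrt n)^{1/5}$.
\end{remark}

\subsection{Calibration at the Sample Level}

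\begin{result}\label{r:S}
Assume (R1)--(R3), (D1)--(D2) and (P1)--(P4). With probability tending to one, \eqref{eq:cal} has a unique solution for $\Xb^*=\widehat\Xb_\pi$, and
\[
\frac1N\widehat Y^{cal,S}=\frac1N\widehat Y_l+o_p(N^{-1/2}).
\]
\end{result}

\subsection{Calibration at the Population Level}

\begin{result}\label{r:U}
Under the same assumptions, with probability tending to one, \eqref{eq:cal} has a unique solution for $\Xb^*=\Xb$, and
\[
\frac1N\widehat Y^{cal,U}=\frac1N\widehat Y_l^U+o_p(N^{-1/2})+O_p(\kappa_N/N),
\]
where
\[
\widehat Y_l^U=\widehat Y_l+(\Xb-\widehat\Xb_\pi)^\top\gammab_U,\qquad
\gammab_U=\Tb^{-1}\sum_{i\in U}(1-p_i)\xb_iy_i .
\]
\end{result}

\begin{remark}
Both $\widehat Y_l$ and $\widehat Y_l^U$ are exactly unbiased for $Y$. The last term in Result~\ref{r:U} is negligible compared with $(\kappa_N/N)^{1/2}$, which bounds the order of the sampling error of a mean.
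\end{remark}

\section{Asymptotics II: Double Robustness}\label{s:as2}

We now drop (R3), so that the response probabilities are arbitrary. The existence of the weights is again a conclusion.

\begin{result}\label{r:dr}
Assume (R1), (R2), (D1), (D2) and (P1)--(P4), except for the bound on $y_i$. Let $y_i=\mu(\xb_i)+\varepsilon_i$, where $\mu$ is a fixed continuous function. Suppose that the errors are centred and uncorrelated, have bounded variances, and are independent of the sample, the folds and the responses. With probability tending to one, \eqref{eq:cal} has a unique solution at both levels, and
\[
\widehat Y^{cal,S}-Y=o_p(N),\qquad \widehat Y^{cal,U}-Y=o_p(N).
\]
If $\mu$ is linear, these errors are $O_p(\sqrt{N\kappa_N})$ and $O_p(\sqrt N)$, respectively. Probabilities here include the distribution of the errors.
\end{result}

Together with Results~\ref{r:S} and~\ref{r:U}, this shows that the estimators are consistent if either the response model (R3) or a continuous regression model holds. Neither model is parametric.

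\section{The Smallest Attainable Bias}\label{s:low}

\begin{result}\label{r:low}
There is a universal constant $c_1>0$ with the following property. Let $a_0\ge1$, let $n$ be large enough in terms of $a_0$, and let $2\le d\le n$ and $1\le G\le n$. Consider a census of $n$ units in $G$ clusters whose sizes differ by at most one. There are $\ub_1,\dots,\ub_n\in\mathbb R^d$ such that all weights $w_i$ with $|w_i|\le n^{a_0}$ that do not depend on $y$ satisfy
\[
\sup\left|\E_q\left(\sum_{i=1}^nr_iw_iy_i\right)-Y\right|\ge c_1\,b_n/\ell^4 .
\]
The weights may depend on the $\ub_i$, the clusters, all response indicators and independent random numbers. The supremum is over all $y$ with $|y_i|\le1$ and all $p_i\in[1/4,3/4]$ that satisfy (R3).
\end{result}

Results~\ref{r:class} and~\ref{r:low} place the minimax bias between $c_1b_n/\ell^4$ and $C\ell^9b_n$.

\begin{remark}
For fixed $d$, condition (P4) holds with the default $m$ if $G\le\sqrt n/\ell^{10d}$. If $G\le n^{1/2-\delta}$ for some $\delta>0$, it holds for $d\le\delta\ell/(10\log\ell)$. Conversely, no weights have a bias that is uniformly $o(\sqrt n)$ when $G\ge\sqrt n\,\ell^4$ or when $d\ge\ell^8$. Weighting can thus absorb about $\sqrt n$ unknown links, but only a polylogarithmic number of arbitrary auxiliary variables. For comparison, with a known logistic link and sub-Gaussian variables, Su et al.\ (2023) reach $d$ of nearly $n^{2/3}$ by correcting the bias of a weighting estimator.
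\end{remark}

\begin{remark}
The mean absolute distance to an unbiased estimator is at least the bias. For one cluster and fixed $d\ge2$, the remainder for a mean is therefore at least of order $n^{-1/2-1/(2d)}\ell^{-4}$ in expectation, in the worst case. The order $n^{-1}$ of the logistic case cannot be kept in this sense.
\end{remark}

\section{Variance}\label{s:var}

The sampling variances of $\widehat Y_l$ and $\widehat Y_l^U$ are those of the HT estimators of $y_i$ and of $y_i-\xb_i^\top\gammab_U$. They coincide with those in Hasler (2024). The two estimators have the same nonresponse variance, which obeys the following bound.

\begin{result}\label{r:var}
Under the assumptions of Result~\ref{r:S}, for every constant $K_1$,
\[
\V_q(\widehat Y_l\mid S)\le\sum_{i\in S}\frac{1-p_i}{p_i}\left\{z_i-\psi(\xb_i,\pi_i,p_i)\right\}^2+o_p(N),
\]
uniformly over the functions $\psi$ that are bounded by $K_1$ and $K_1$-Lipschitz on the range of their arguments.
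\end{result}

\begin{remark}
The sum is the conditional variance of the estimator with the true probabilities when $\psi=0$. Under the logistic model, it is that of a linearized calibration estimator when $\psi=\xb^\top\gammab/\pi$. It is that of a linearized maximum likelihood estimator when $\psi=p\,\xb^\top\gammab$ or $\psi=p\,\xb^\top\gammab/\pi$. In each case $\gammab$ is a suitable coefficient of order $O_p(1)$; see Hasler (2024, Section~7). Our estimators are thus asymptotically at least as efficient as these at the same level of calibration, for every bounded $y$.
\end{remark}

\begin{remark}
Hasler (2024) states that logistic calibration has a nonresponse variance no larger than that obtained with the true probabilities. This needs further conditions. Take $\xb_i=1$ and $p_i=1/2$, with simple random sampling in two strata of equal size. Let $(\pi_i,y_i)=(1/4,-1)$ in one stratum and $(1/2,2)$ in the other. The calibration coefficient is $1/2$. The nonresponse variance is $\sum_Uy_i^2/\pi_i=6N$ with the true probabilities, and $\sum_U(y_i-1/2)^2/\pi_i=6.75N$ for linearized calibration. Result~\ref{r:var} provides the guarantee for our weights.
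\end{remark}

\section{Variance Estimation}\label{s:varest}

Let $\tilde z_i$ be the mean of $z$ over the respondents in the class of $i$, and put
\[
V=\sum_{i\in S}\frac{1-p_i}{p_i}(z_i-\bar z_i)^2,\qquad
\widehat V=\sum_{i\in S_r}\omega_i(\omega_i-1)(z_i-\tilde z_i)^2 .
\]

\begin{result}\label{r:clt}
Under the assumptions of Result~\ref{r:S}, $\widehat V=V+o_p(N)$. If also $V\ge c_2N$ with probability tending to one for some $c_2>0$, then $(\widehat Y^{cal,S}-\widehat Y_\pi)/\widehat V^{1/2}$ converges in distribution to the standard normal law.
\end{result}

For a census this gives a confidence interval for $Y$. For a sample it accounts for the nonresponse error. The remaining error is that of the HT estimator and depends on the design alone.

\section{Discussion}\label{s:disc}

We have extended the linearization and the double robustness of calibration from one logistic link to many unknown monotone links, and we have found the minimax bias of weighting in this model up to logarithmic factors. The extension has costs. The auxiliary variables must be known for the nonrespondents. Results~\ref{r:S}, \ref{r:U}, \ref{r:var} and~\ref{r:clt} suppose bounded variables, whereas Hasler (2024) uses moment conditions. The remainder is larger than in the logistic case, and Result~\ref{r:low} shows that some loss is unavoidable. Many small clusters call for a more restrictive model, such as that of Kim et al.\ (2016). Finally, the construction takes $n^{O(d)}$ operations and the logarithmic factors are large. We make no claim about performance at usual sample sizes.

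\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

We first prove four lemmas on the classes, and then the results in order. In Lemmas~\ref{l:cs} and~\ref{l:list} the constants are universal. Afterwards $C$ may depend on $c$, and in asymptotic statements also on the constants in the assumptions. We use the fact that $k$ linear forms on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom kj\le(2k+1)^d$ sign patterns. In particular, $|\mathcal O|\le n^{2d}$.

\begin{lemma}\label{l:cs}
Take a simplex in $\mathbb R^d$ and a finite family $\mathcal G$ of open halfspaces, all bounding hyperplanes being in general position. Let $\epsilon_A\in(0,1)$ for $A\in\mathcal G$. Then
\[
\sum_R\ \prod_{A\in\mathcal G,\,A\supset R}(1-\epsilon_A)\le\Big\{C\Big(1+\sum_{A\in\mathcal G}\epsilon_A^{-1}\Big)\Big\}^{d/2},
\]
where $R$ runs over the regions into which the hyperplanes cut the interior of the simplex.
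\end{lemma}

\begin{proof}
Add to $\mathcal G$ the $d+1$ open halfspaces exterior to the facets of the simplex, with $\epsilon_A=1$, and let $W=\sum_A\epsilon_A^{-1}$ over the enlarged family. A vertex is a point $w$ of the simplex that lies on $d$ of the hyperplanes. Let $D(w)$ be the corresponding halfspaces and $Z(w)=\prod_{A\ni w}(1-\epsilon_A)$. Each region has a vertex $w$ in its closure, and its term is at most $Z(w)$. Each vertex touches at most $2^d$ regions. The sum is therefore at most $2^d\sum_wZ(w)$.

Retain each $A$ independently with probability $\epsilon_A$, and let $Q$ be the complement of the union of the retained halfspaces. It is empty or a simple polytope, and $w$ is one of its vertices with probability $Z(w)\prod_{A\in D(w)}\epsilon_A$. Hence
\[
\sum_wZ(w)=\E\sum_{w\text{ vertex of }Q}\ \prod_{A\in D(w)}\epsilon_A^{-1}.
\]
Fix a generic linear height function. Each edge of $Q$ at $w$ leaves exactly one hyperplane of $D(w)$. Let $I(w)\subset D(w)$ correspond to the descending edges. The face of $Q$ defined by $I(w)$ has only ascending edges at $w$, so $w$ is its lowest point. Thus $I(w)$ determines $w$. Likewise $D(w)\setminus I(w)$ determines $w$.

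Let $S_j=\sum_I\prod_{A\in I}\epsilon_A^{-2}$, the sum being over sets of $j$ retained halfspaces. By the Cauchy--Schwarz inequality, the vertices with $|I(w)|=j$ contribute at most $(S_jS_{d-j})^{1/2}$. Since $\E S_j\le W^j/j!$,
\[
\sum_wZ(w)\le W^{d/2}\sum_{j=0}^d\{j!(d-j)!\}^{-1/2}\le(d+1)(2eW/d)^{d/2},
\]
which gives the claim.
\end{proof}

\begin{lemma}\label{l:list}
Any $k$ points of $\mathbb R^d$, with $d\ge2$ and repetitions allowed, can be listed so that each subset $A$ cut out by a halfspace separates at most
\[
C\log^2(2k)\,k^{1/2-1/d}\min(|A|,k-|A|)^{1/2}
\]
pairs of neighbours in the list.
\end{lemma}

\begin{proof}
Any list has at most $2\min(|A|,k-|A|)$ separated pairs. This suffices if $d\ge\log k$, so suppose that $d<\log k$. By taking complements, we need only consider the family $\mathcal A$ of nonempty halfspace subsets with $|A|\le k/2$, which we may suppose nonempty. We have $\log|\mathcal A|\le C\log^2(2k)$. Represent these subsets by open halfspaces whose boundaries avoid the points and are in general position with the facets of a simplex that contains the points in its interior.

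We claim that, for any probabilities $(w_A)$ on $\mathcal A$ and any $k'\ge2$ of the points, two of these points satisfy
\begin{equation}\label{eq:short}
\sum_{A\text{ separating them}}w_A\theta_A^{-1/2}\le C\log(2k')\,k'^{-1/d},\qquad\text{where }\theta_A=|A|/k'.
\end{equation}
The average of $\sum_{A\ni x}w_A/\theta_A$ over the $k'$ points $x$ is at most 1. For more than half of them it is thus at most 2; call these points light. Let $\rho=k'^{1/d}/(2C_1)$, with $C_1$ fixed below. If $\rho\le1$, any two light points satisfy \eqref{eq:short}, because $\sum_{A\ni x}w_A\theta_A^{-1/2}\le\sqrt2$ by the Cauchy--Schwarz inequality.

Let $\rho>1$ and put $\epsilon_A=1/(\rho\sqrt{\theta_A})$. Call $A$ thin if $\epsilon_A>1/2$ and thick otherwise. The thin sets that contain a given light point contribute at most $4/\rho$ to \eqref{eq:short}. It remains to find two light points for which the thick sets contribute at most $3\rho^{-1}\log k'$.

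Suppose that there are none. Put each thick $A$ independently in a family $\mathcal G$ with probability $\min(1,\rho w_A\theta_A^{-1/2})$. A given pair of light points is then left unseparated with probability at most $k'^{-3}$. Moreover $\E\sum_{\mathcal G}\epsilon_A^{-1}\le\rho^2$, and $\E\sum_{A\in\mathcal G,A\ni x}\epsilon_A\le2$ for light $x$. Each of the following events therefore has probability at least $3/4$:
\begin{itemize}
\item the light points lie in distinct regions;
\item $\sum_{\mathcal G}\epsilon_A^{-1}\le4\rho^2$;
\item the average of $\sum_{A\in\mathcal G,A\ni x}\epsilon_A$ over the light points is at most 8.
\end{itemize}
Take $\mathcal G$ in their intersection. From $1-\epsilon_A\ge e^{-2\epsilon_A}$, Jensen's inequality and Lemma~\ref{l:cs}, we get $e^{-16}k'/2\le\{C(1+4\rho^2)\}^{d/2}$. Hence $k'^{1/d}\le C_1(1+\rho)$ for a universal $C_1$. This contradicts $k'^{1/d}=2C_1\rho$ and $\rho>1$, and proves \eqref{eq:short}.

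Now give weight 1 to each $A$ and repeat the following step until one point remains. Among the remaining points, join the pair that minimizes the left side of \eqref{eq:short} for the normalized weights. Remove one point of the pair, and multiply the weight of each $A$ that separates the pair by $1+|A|^{-1/2}$. The edges form a spanning tree. By \eqref{eq:short}, the logarithm of the final total weight is at most
\[
\log|\mathcal A|+C\sum_{k'=2}^k\log(2k')\,k'^{-1/2-1/d}\le C\log^2(2k)\,k^{1/2-1/d}.
\]
A set $A$ that separates $j$ edges has weight at least $2^{j/\sqrt{|A|}}$, which bounds $j$ as required. Listing the points in depth-first order at most doubles the number of separated pairs.
\end{proof}

Let $n_s$ be the number of small classes, and let $\Delta(f)=\sum_H|H|\osc_Hf$, where $H$ runs over all classes.

\begin{lemma}\label{l:classes}
Fix $S$.
\begin{enumerate}[(a)]
\item Under (R1) and (R3), $\E_q\Delta(p)\le Cm^2\ell^5b_n$.
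\item For any responses, $\E_q n_s\le C\ell b_n$.
\item If $f$ is a component of $\ub$, then $\Delta(f)\le C(m\ell^2\sqrt n+m^2\ell^3)\,b_n\osc_Sf$.
\end{enumerate}
\end{lemma}

\begin{proof}
An ordering has at most $n/L+G$ slabs. Since $GL\ge\sqrt{nd}\ge d$, the definitions of $L$ and $b_n$ give
\begin{equation}\label{eq:L}
d(n/L+G)\le2G^2L,\qquad GL^{1-1/d}\le9m\ell\,b_n,\qquad nL^{-1/d}\le\sqrt n\,b_n .
\end{equation}

(a) Let $\sigma^*$ be the ordering given by $\lambdab$. The sum in \eqref{eq:select}, with its factor $1/q_{f'}$, has expectation $t(\sigma,\tau)=\sum_{i\in S}s_i(\sigma,\tau)p_i$. In a slab, the scores sum to zero and the positive scores sum to at most $\sqrt L$. The oscillations of $p$ over the slabs of $\sigma^*$ sum to at most 1 in each cluster. Therefore
\[
t(\sigma,\sigma^*)\le G\sqrt L\qquad\text{for all }\sigma .
\]
For a slab $B$ of any $\tau$ and for $a\in(0,1)$, the set $B_a=\{i\in B:p_i>a\}$ consists of the largest units of $B$ according to $\sigma^*$. Their scores telescope. Writing $p_i=\int_0^11\{p_i>a\}\,da$, we obtain
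\begin{equation}\label{eq:layer}
t(\sigma^*,\tau)=\int_0^1\sum_B\min(|B_a|,|B|-|B_a|)^{1/2}\,da .
\end{equation}

Let $\Xi$ be the largest absolute deviation of the statistic from $t(\sigma,\tau)$ over all pairs $(\sigma,\tau)$. Its terms are independent, and the $i$th lies in an interval of length at most $\ell|s_i|$. As $\sqrt j-\sqrt{j-1}\le j^{-1/2}$, the squared scores of a slab sum to at most $C\ell$. Hoeffding's maximal inequality and \eqref{eq:L} give
\[
\E_q\Xi\le C\ell\,\{\ell(n/L+G)\}^{1/2}(d\ell)^{1/2}\le C\ell^2G\sqrt L .
\]
Comparing $\widehat\tau_f$ with $\sigma^*$ in \eqref{eq:select} yields $t(\sigma^*,\widehat\tau_f)\le G\sqrt L+2\Xi$.

By (R3), $B_a$ is cut out of $B$ by a halfspace. A class is split by $B_a$ only if it contains two separated neighbours. By Lemma~\ref{l:list}, the split classes in $B\cap S_f$ contain at most $Cm\ell^2L^{1/2-1/d}\min(|B_a|,|B|-|B_a|)^{1/2}$ units. Now $\osc_Hp$ is the measure of the levels $a$ that split $H$. Hence, by \eqref{eq:layer},
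\[
\Delta(p)\le Cm\ell^2L^{1/2-1/d}\sum_{f=1}^2t(\sigma^*,\widehat\tau_f).
\]
Its expectation is at most $Cm\ell^4GL^{1-1/d}$, and \eqref{eq:L} concludes.

(b) Call a slab of $L$ units bad if it has fewer than $m$ units in one of the folds. Since $q_fL\ge8m$, Chernoff's bound shows that this has probability at most $2e^{-m}\le2/n$. For fixed $\tau$ the slabs are bad independently, so their number $n_\tau$ satisfies $\E e^{n_\tau}\le e^4$. Thus $\E\max_\tau n_\tau\le\log|\mathcal O|+4\le2d\ell+4$. Finally $n_s\le2G+2\max_\tau n_\tau$, and $b_n\ge d^{1-1/d}\ge d/2$.

(c) The level sets of $f$ are cut out by halfspaces. By Lemma~\ref{l:list}, the classes split by one of them contain at most $Cm\ell^2L^{1-1/d}(n/L+G)$ units. Integrate over the level and use \eqref{eq:L}.
\end{proof}

Put $e_i=z_i-\bar z_i$ and $\Lambda=\widehat Y_l-\widehat Y_\pi=\sum_{i\in S}(r_i/p_i-1)e_i$. For a class $H$, let $\widehat Z_H=\sum_{i\in H\cap S_r}\omega_iz_i$ and
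\[
R_H=\widehat Z_H-\sum_{i\in H}z_i-\sum_{i\in H}(r_i/p_i-1)e_i .
\]

\begin{lemma}\label{l:one}
Let $H$ be a fixed set of $k$ units with $|z_i|\le K$, and let $o=\osc_Hp$. Under (R1) and (R2),
\[
|\E R_H|\le CK\{ko+k(1-c)^k\},\qquad \V(R_H)\le CK^2(1+ko).
\]
\end{lemma}

\begin{proof}
If all probabilities in $H$ equal $p_0=\min_Hp_i$, symmetry gives $\E\widehat Z_H=\{1-(1-p_0)^k\}\sum_Hz_i$. Changing $r_i$ changes $\widehat Z_H$ by at most $2Kk/(1+n')$, where $n'$ counts the other respondents. This number dominates a binomial variable with parameters $k-1$ and $c$, so $\E\{1/(1+n')\}\le1/(kc)$. Hence $|\partial\,\E\widehat Z_H/\partial p_i|\le2K/c$. Moving from $p_0$ to the actual probabilities proves the first bound.

Let $\widehat p$ and $\bar p$ be the means of $r_i$ and $p_i$ over $H$. Put $M=\sum_H(r_i-p_i)e_i$ and $\mu=\sum_Hp_ie_i$. As $\sum_He_i=0$, we have $|\mu|\le2Kko$. On the event $\widehat p\ge c/2$,
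\[
R_H-\frac\mu{\bar p}=(M+\mu)\Big(\frac1{\widehat p}-\frac1{\bar p}\Big)+\sum_{i\in H}(r_i-p_i)e_i\Big(\frac1{\bar p}-\frac1{p_i}\Big).
\]
Since $\E M^4\le CK^4k^2$ and $\E(\widehat p-\bar p)^4\le Ck^{-2}$, this event contributes at most $CK^2(1+ko^2)$ to $\E(R_H-\mu/\bar p)^2$. Its complement has probability at most $e^{-c^2k/2}$, and there $|R_H-\mu/\bar p|\le CKk$. It contributes at most $CK^2$.
\end{proof}

\begin{proof}[Proof of Result~\ref{r:class}]
Let $\mathcal F_f$ consist of $S$, the folds and the responses outside $S_f$. It determines the classes in $S_f$. Given $\mathcal F_f$, the responses in $S_f$ are independent with parameters $p_i$. The part $\Lambda_f$ of $\Lambda$ that comes from $S_f$ therefore has mean zero, which proves the first statement.

We have $\widehat Y^{cl}-\widehat Y_l=\sum_HR_H$. Given $\mathcal F_f$, the terms with $H\subset S_f$ are independent and Lemma~\ref{l:one} applies. There are at most $n/m+n_s$ classes, and
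\[
\sum_H|H|(1-c)^{|H|}\le Cn_s+n(1-c)^m\le C(n_s+1).
\]
Let $D_f$ be the part of $\Delta(p)+n_s$ that comes from $S_f$. The conditional mean of $\sum_{H\subset S_f}R_H$ is at most $CK(D_f+1)$ in absolute value. Its conditional standard deviation is at most $CK(n/m+D_f)^{1/2}\le CK(\sqrt{n/m}+D_f+1)$. Take expectations, use Lemma~\ref{l:classes}(a) and (b), and add the two folds.
\end{proof}

For the asymptotic results, (D1) and (D2) imply that $n\ge cN/2$ with probability tending to one. They also imply that the HT estimator of a bounded variable has error $O_p(\sqrt{N\kappa_N})$. Together with (R1) and (R2), we get, for bounded $f$,
\begin{equation}\label{eq:resp}
\sum_{i\in S_r}f_i/\pi_i=\sum_{i\in U}p_if_i+O_p(\sqrt{N\kappa_N}).
\end{equation}
Lemma~\ref{l:classes}(b) and (c), with (P3) and (P4), give
\begin{equation}\label{eq:hom}
m^2n_s=o_p(N),\qquad \Delta\{\psi(\xb,\pi)\}=o_p(N)
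\end{equation}
for every continuous $\psi$. Indeed, on a compact set the oscillation of $\psi$ is at most any $\delta>0$ plus a multiple, depending on $\delta$, of the oscillations of its arguments. Hoeffding's inequality given $\mathcal F_f$ shows that, with probability at least $1-ne^{-c^2m/2}$, every class that is not small has a response rate of at least $c/2$. Within a class that has a respondent, the $\omega_i$ sum to $|H|$. Consequently
\begin{equation}\label{eq:bal}
\sum_{i\in S_r}\omega_i\psi(\xb_i,\pi_i)-\sum_{i\in S}\psi(\xb_i,\pi_i)=o_p(N),\qquad
\sum_{i\in S_r}\omega_i\le n,\qquad \sum_{i\in S_r}\omega_i^2=O_p(N).
\end{equation}
None of this uses (R3). Write $\widehat\Xb^{cl}=\sum_{S_r}\omega_i\xb_i/\pi_i$.

\begin{lemma}\label{l:exist}
Under (R1), (R2), (D1), (D2) and (P1)--(P4), with no condition on $y$, the following holds at both levels with probability tending to one. Equation~\eqref{eq:cal} has a unique solution, and $\|\widehat\etab\|\le C\|\widehat\Xb^{cl}-\Xb^*\|/N$. The right side is $o_p(1)$.
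\end{lemma}

\begin{proof}
The solutions are the stationary points of the convex function
\[
\Psi(\etab)=\sum_{i\in S_r}\frac{\omega_i-1}{\pi_i}e^{-\xb_i^\top\etab}+\etab^\top\Big(\Xb^*-\sum_{i\in S_r}\frac{\xb_i}{\pi_i}\Big).
\]
By \eqref{eq:resp} and \eqref{eq:bal}, its gradient at zero is $\Xb^*-\widehat\Xb^{cl}=o_p(N)$, and its Hessian at zero is $\Tb+o_p(N)$. By (P1) and (P2), with probability tending to one, the Hessian is positive definite everywhere and its eigenvalues are at least $N/C$ on the unit ball. Then $\Psi(\etab)>\Psi(0)$ on the unit sphere, so $\Psi$ has a unique minimum, which lies inside the ball. Strong convexity on the ball gives the bound.
\end{proof}

\begin{proof}[Proof of Results~\ref{r:S} and~\ref{r:U}]
Result~\ref{r:class} and (P4) give $\widehat Y^{cl}=\widehat Y_\pi+\Lambda+o_p(\sqrt N)$. The same holds with any bounded variable in place of $y$, and the corresponding $\Lambda$ is $O_p(\sqrt N)$. For a component $x$ of $\xb$, the variance of $\Lambda_f$ given $\mathcal F_f$ is at most $C\Delta(x/\pi)=o_p(N)$ by \eqref{eq:hom}. Thus
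\begin{equation}\label{eq:Xcl}
\widehat\Xb^{cl}=\widehat\Xb_\pi+o_p(\sqrt N).
\end{equation}
At the sample level, Lemma~\ref{l:exist} now gives $\widehat\etab=o_p(N^{-1/2})$. By \eqref{eq:bal}, $\widehat Y^{cal,S}-\widehat Y^{cl}=O_p(N\|\widehat\etab\|)=o_p(\sqrt N)$, which proves Result~\ref{r:S}.

At the population level, $\widehat\etab=O_p(\sqrt{\kappa_N/N})$. The residuals $\epsilon_i=y_i-\xb_i^\top\gammab_U$ are bounded and satisfy $\sum_U(1-p_i)\xb_i\epsilon_i=0$. Equation~\eqref{eq:cal} and a Taylor expansion give
\[
\widehat Y^{cal,U}=\Xb^\top\gammab_U+\sum_{i\in S_r}\frac{\omega_i\epsilon_i}{\pi_i}
-\widehat\etab^\top\sum_{i\in S_r}\frac{\omega_i-1}{\pi_i}\xb_i\epsilon_i+O_p(N\|\widehat\etab\|^2).
\]
By \eqref{eq:resp} and Result~\ref{r:class} applied to $\xb_i\epsilon_i$, the last sum is $O_p(\sqrt{N\kappa_N})$. The last two terms are therefore $O_p(\kappa_N)$. The first two equal $\widehat Y^{cl}+(\Xb-\widehat\Xb^{cl})^\top\gammab_U$, which is $\widehat Y_l^U+o_p(\sqrt N)$ by \eqref{eq:Xcl}.
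\end{proof}

\begin{proof}[Proof of Result~\ref{r:dr}]
Existence follows from Lemma~\ref{l:exist}. Let $w_i$ be the final weight, with $w_i=0$ outside $S_r$. The estimation error is
\[
\sum_{i\in U}(w_i-1)\mu(\xb_i)+\sum_{i\in U}(w_i-1)\varepsilon_i .
\]
The weights are independent of the errors, and $\sum w_i^2=O_p(N)$ by \eqref{eq:bal}. The second sum is thus $O_p(\sqrt N)$. The first is $o_p(N)$ by \eqref{eq:bal}, since $\widehat\etab=o_p(1)$ and the HT estimator is consistent. If $\mu(\xb)=\xb^\top\boldsymbol\beta$, the first sum equals $(\Xb^*-\Xb)^\top\boldsymbol\beta$ by \eqref{eq:cal}.
\end{proof}

For Result~\ref{r:low}, let $\beta$ denote the supremum in the statement, and call a vector $p$ admissible if it enters that supremum. Let $D=\lceil\ell\rceil$.

\begin{lemma}\label{l:scheme}
Let $A_1,\dots,A_J$ be disjoint blocks with $n'$ units in all. Let $0<a\le1/2$ and $T\ge1$, with $a^2|A_j|\le1$ for all $j$. Suppose given random $h_i\in\{0,1\}$ and $f_i\in[-1,1]$, independent between blocks, such that
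\[
\E(f_ih_{i'})=1\{i=i'\}/T\qquad\text{for $i,i'$ in the same block.}
\]
Suppose also that, for a fixed vector $p^0$, the vector equal to $p^0_i+a\alpha_jh_i$ on $A_j$ and to $p^0_i$ elsewhere is admissible for all $\alpha\in[0,1]^J$. Then, for $n$ large in terms of $a_0$,
\[
\beta\ge\frac{an'}{4TD^2}-\frac1{2n}.
\]
\end{lemma}

\begin{proof}
Put $M_i(p)=\E(r_iw_i)=p_iW_i(p)$. The function $W_i(p)=\E(w_i\mid r_i=1)$ is a polynomial that does not involve $p_i$. The bias is $\sum_iy_i\{M_i(p)-1\}$.

The Markov brothers' inequality states that $|P'(0)|\le2D^2\max_{[0,1]}|P|$ for polynomials $P$ of degree at most $D$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le2D^2$ and $\int P\,d\nu=P'(0)$ for these polynomials.

Toss a fair coin independently for each block. On heads set $\alpha_j=0$, and on tails draw $\alpha_j$ from $|\nu|/\|\nu\|$. Let $p$ be the resulting vector, and $p^{(j)}$ the same vector with $\alpha_j$ replaced by 0. Then $p^{(j)}$ is independent of all random quantities of block $j$. Define
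\[
\Gamma=\sum_j\sum_{i\in A_j}\E W_i(p^{(j)}).
\]

First take $y_i=1/(4p_i)\in[1/3,1]$ on the blocks with heads, and $y_i=0$ elsewhere. Averaging the negative of the bias gives $\beta\ge n'/6-\Gamma/8$. If $\beta\ge n'/24$ the lemma holds, so we may suppose that $\Gamma\ge n'$.

Next take $y_i=\varsigma(\alpha_j)f_i$ on each block $A_j$ with tails, where $\varsigma=d\nu/d|\nu|=\pm1$, and $y_i=0$ elsewhere. Let $h^{(j)}$ equal $h$ on $A_j$ and zero elsewhere, and put
\[
B_j(\alpha)=\sum_{i\in A_j}f_i\{M_i(p^{(j)}+a\alpha h^{(j)})-1\}.
\]
Averaging the bias gives
\begin{equation}\label{eq:avg}
\beta\ge\frac1{2\|\nu\|}\sum_j\E\int B_j\,d\nu .
\end{equation}
By a change of measure, $B_j(\alpha)$ is the expectation under $p^{(j)}$ of $Z\prod_{i\in A_j}(1+a\alpha h_i\chi_i)$, where
\[
Z=\sum_{i\in A_j}f_i(r_iw_i-1),\qquad \chi_i=\frac{r_i-p_i^0}{p_i^0(1-p_i^0)} .
\]
We have $|Z|\le2n^{a_0+1}$, and the $\chi_i$ are independent and centred, with variance at most $16/3$. Since $a^2|A_j|\le1$, the Cauchy--Schwarz inequality bounds the coefficient of $\alpha^k$ by $2n^{a_0+1}3^k/\sqrt{k!}$. For large $n$, the terms with $k>D$ therefore sum to at most $n^{-2}$ on $[0,1]$. Hence $\int B_j\,d\nu\ge B_j'(0)-\|\nu\|n^{-2}$. Finally,
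\[
\sum_j\E B_j'(0)=a\sum_j\sum_{i,i'\in A_j}\E(f_ih_{i'})\,\E\frac{\partial M_i}{\partial p_{i'}}(p^{(j)})=\frac{a\Gamma}T .
\]
Substituting in \eqref{eq:avg} proves the lemma.
\end{proof}

\begin{proof}[Proof of Result~\ref{r:low}]
We use the following identity. Let $x,x'\in\{1,\dots,k\}^{d'}$ and $T=4\pi d'k$. Draw $\zetab$ uniformly on $[2\pi,4\pi]^{d'}$ and, independently, $t$ uniformly on $[0,T]$. Put $h(x)=1\{\zetab^\top x>t\}$ and $f(x)=\sin(\zetab^\top x-t)$. Integration over $t$ gives $\E\{f(x)\mid\zetab\}=0$ and
\begin{equation}\label{eq:fourier}
\E\{f(x)h(x')\}=\frac1T\E\{\cos\zetab^\top(x-x')-\cos\zetab^\top x\}=\frac{1\{x=x'\}}T .
\end{equation}
Let $d_0=\lceil\log_2n\rceil$. We apply Lemma~\ref{l:scheme} to three populations. In each, the term $1/(2n)$ is negligible for large $n$, and $c'$ denotes a positive universal constant.

\emph{(i) Any $d$ and $G$.} Give the units distinct values on the first axis, and take this axis as the index. Let each block consist of the largest unit of one cluster. Take $p_i^0=1/4$, $a=1/2$ and $h_i=f_i=T=1$. This gives $\beta\ge c'G/\ell^2$.

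\emph{(ii) $d\le d_0$ and $G\le\sqrt n$.} Let $k_1=\lfloor\sqrt n\rfloor$, $k_2=\lfloor\lfloor n/G\rfloor/k_1\rfloor\ge1$ and $k=\lceil k_2^{1/d}\rceil$. Fix $k_2$ distinct points of $\{1,\dots,k\}^d$. In each cluster form $k_1$ steps of $k_2$ units. The units of step $j$ have $\ub=x+2dkj\,{\bf e}_1$, where $x$ runs over the fixed points and ${\bf e}_1$ is the first coordinate vector. They have $p^0=1/4+(j-1)a$, with $a=1/(2k_1)$. Place the other units in a step $k_1+1$, at one of the fixed points, with $p^0=3/4$.

There is one block, made of the first $k_1$ steps of all clusters, and $n'\ge n/4$. Use $h$ and $f$ from \eqref{eq:fourier}, with a common $\zetab$ and an independent $t$ for each step of each cluster. The moment condition holds within a step by \eqref{eq:fourier}, and between steps because $\E\{f(x)\mid\zetab\}=0$. The index $\zetab^\top\ub$ puts the steps in increasing order, and $h$ is nondecreasing in it within a step. The probabilities are thus admissible. Since $T\le16\pi d(\sqrt n/G)^{1/d}$,
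\[
\beta\ge c'\frac{\sqrt n\,(G/\sqrt n)^{1/d}}{d\ell^2}\ge c'\frac{G^{1/d}(nd)^{1/2-1/(2d)}}{d^{3/2}\ell^2}.
\]

\emph{(iii) $d>d_0$.} Form $J=\lfloor d/(d_0+1)\rfloor$ blocks of $k_3=\lfloor n/J\rfloor$ units, regardless of the clusters, and give each block its own $d_0+1$ coordinates. A unit has $(x,1)$ in the coordinates of its block and zero elsewhere, where the points $x\in\{1,2\}^{d_0}$ are distinct within a block. The other units have $\ub=0$. Take $p_i^0=1/4$ and $a=1/(2\sqrt{k_3})$. Use \eqref{eq:fourier} with $T=8\pi d_0$ and independent $(\zetab_j,t_j)$ for the blocks.

Let $\lambdab$ equal $\rho_j(\zetab_j,-t_j)$ on the coordinates of block $j$, with $\rho_j>0$. Then $h_i=1$ exactly when the index of $i$ is positive. Sort the blocks by $\alpha_j$, and choose the $\rho_j$ successively so that the positive indices of each block exceed those of all previous blocks. The probabilities are then a nondecreasing function of the index, common to all clusters. This gives
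\[
\beta\ge c'\sqrt{nJ}/\ell^3\ge c'\sqrt{nd}/\ell^{7/2},
\]
after reducing $c'$.

It remains to compare these bounds with $b_n$. If $d>d_0$, then $b_n\le G+2\sqrt{nd}$, and we use the better of (i) and (iii). If $d\le d_0$ and $G\le\sqrt n$, we use the better of (i) and (ii). If $d\le d_0$ and $G>\sqrt n$, then $b_n\le(1+\sqrt d)G$ and (i) suffices.
\end{proof}

\begin{proof}[Proof of Result~\ref{r:var}]
Let $V_f$ be the part of $V$ that comes from $S_f$. It is the variance of $\Lambda_f$ given $\mathcal F_f$. We have $\E_q(V_1\mid S)\le Cn/\ell$ and $V_2\le Cn$. Bounding the covariance of $\Lambda_1$ and $\Lambda_2$ by the Cauchy--Schwarz inequality gives
\[
\V_q(\widehat Y_l\mid S)=\E_q(V\mid S)+O(n\ell^{-1/2}).
\]
In each class, replace $(1-p_i)/p_i$ and $\psi(\xb_i,\pi_i,p_i)$ by their values at one unit of the class. This changes $V$, and the sum in the statement, by at most a constant times
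\[
\Delta(p)+\Delta(\pi)+\sum_{j=1}^v\Delta(x_j).
\]
After the replacement, $V$ is the smaller of the two sums, because the class mean minimizes a sum of squares. The displayed quantity does not depend on $\psi$, and its expectation given $S$ is $o_p(N)$ by Lemma~\ref{l:classes} and (P4).
\end{proof}

\begin{proof}[Proof of Result~\ref{r:clt}]
The small classes contribute at most $Cm^2n_s=o_p(N)$ to $V$ and to $\widehat V$. By Hoeffding's inequality given $\mathcal F_f$ and a union bound, with probability tending to one, all other classes satisfy
\[
\Big|\sum_{i\in H}(r_i-p_i)e_i^j\Big|\le|H|\ell^{-1/4},\qquad j=0,1,2 .
\]
Such a class, with common weight $\omega$ and mean probability $\bar p$, contributes to $\widehat V$ the amount
\[
\omega(\omega-1)\Big\{\sum_Hr_ie_i^2-\frac{(\sum_Hr_ie_i)^2}{\sum_Hr_i}\Big\}
=\frac{1-\bar p}{\bar p}\sum_He_i^2+O\{|H|(\ell^{-1/4}+\osc_Hp)\}.
\]
Its contribution to $V$ has the same expansion. As $\Delta(p)=o_p(N)$, we get $\widehat V=V+o_p(N)$.

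Since $V_1=O_p(N/\ell)$, we have $\Lambda_1=o_p(\sqrt N)$ and $V_2=V+o_p(N)$. Given $\mathcal F_2$, the variable $\Lambda_2$ is a sum of independent, centred and uniformly bounded terms, with variance $V_2$. With probability tending to one, $V_2\ge c_2N/2$. The Berry--Esseen inequality then shows that $\Lambda_2/V_2^{1/2}$ is asymptotically standard normal. Result~\ref{r:S} and Slutsky's lemma complete the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scandinavian Journal of Statistics} 46, 517--544.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.

Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. \emph{Journal of Econometrics} 84, 351--381.

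Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete and Computational Geometry} 4, 467--489.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete and Computational Geometry} 4, 387--421.

Da Silva, D. N. and Opsomer, J. D. (2009). Nonparametric propensity weighting for survey nonresponse through local polynomial regression. \emph{Survey Methodology} 35, 165--176.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 376--382.

Ezra, E. (2016). A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension. \emph{SIAM Journal on Computing} 45, 84--101.

Har-Peled, S. and Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete and Computational Geometry} 45, 462--496.

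Hasler, C. (2024). Inference from sampling with response probabilities estimated via calibration. \emph{Survey Methodology} 50(2). Preprint first posted on arXiv in 2022; section numbers refer to the preprint.

Haziza, D. and Lesage, \'E. (2016). A discussion of weighting procedures for unit nonresponse. \emph{Journal of Official Statistics} 32, 129--145.

Kim, J. K. and Kim, J. J. (2007). Nonresponse weighting adjustment using estimated response probability. \emph{Canadian Journal of Statistics} 35, 501--514.

Kim, J. K., Kwon, Y. and Paik, M. C. (2016). Calibrated propensity score method for survey nonresponse in cluster sampling. \emph{Biometrika} 103, 461--473.

Kim, J. K. and Riddles, M. K. (2012). Some theory for propensity-score-adjustment estimators in survey sampling. \emph{Survey Methodology} 38, 157--165.

Kott, P. S. and Liao, D. (2012). Providing double protection for unit nonresponse with a nonlinear calibration-weighting routine. \emph{Survey Research Methods} 6, 105--111.

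Little, R. J. A. (1986). Survey nonresponse adjustments for estimates of means. \emph{International Statistical Review} 54, 139--157.

Liu, Y. and Qin, J. (2022). Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} 14, 1139--1151.

Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Computational Geometry} 5, 115--116.

Sharir, M. and Zaban, S. (2013). Output-sensitive tools for range searching in higher dimensions. arXiv:1312.6305.

Skinner, C. J. and D'Arrigo, J. (2011). Inverse probability weighting for clustered nonresponse. \emph{Biometrika} 98, 953--966.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

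Wang, L. and Zhou, X.-H. (2016). Robust estimation of propensity score weights via subclassification. arXiv:1602.06366v1.

Xu, M. and Otsu, T. (2022). Isotonic propensity score matching. arXiv:2207.08868.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.

Yuan, Y. and Little, R. J. A. (2007). Model-based estimates of the finite population mean for two-stage cluster samples with unit non-response. \emph{Journal of the Royal Statistical Society, Series C} 56, 79--97.

\endgroup
\end{document}
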